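# Almost All Adjustable Causal Effects Are Approximately Identifiable in a Sub-Population: A Sharp $(n/p)^{2/3}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The s-ID problem asks for a causal effect in a sub-population, given data from that sub-population alone. When selection may depend on every observed variable, even effects with a simple back-door adjustment fail to be s-ID. We show that selection nevertheless cannot obscure many such effects at once. Consider $n$ treatments whose effects could be obtained by adjustment in the full population, and an unknown selection mechanism that retains a fraction $p$ of that population. Under overlap, a convex program recovers their sub-population effects, on all outcomes simultaneously, with total squared Hellinger error $O((n/p)^{2/3})$. The bound does not depend on the size of the graph or on the dimension of the latent variables, and we prove that it is optimal. For effects of front-door type, selecting half of the population can leave all $n$ effects ambiguous, and we determine the optimal rate for that class as well. Finally, for small c-components, we reduce approximate s-ID to classical conditional identification outside $O(\log(1/p))$ exceptional variables.

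## 1 Introduction

Causal studies are rarely run on a random sample of a population. Biobanks enroll volunteers, and hospital records describe patients. The process that brings a person into such a dataset is seldom understood, and it may involve any of the treatments, covariates and outcomes under study.

**Sub-Population Data.** Let $\mathbf V$ be the observed variables and let $S=1$ indicate selection. The s-ID problem of Abouei, Mokhtarian and Kiyavash [AMK24] asks whether $P_{\mathbf x}(\mathbf Y\mid S=1)$ is determined by $P(\mathbf V\mid S=1)$ and the causal graph. Abouei, Mokhtarian, Kiyavash and Grossglauser [AMKG24] extended the problem to graphs with latent variables. Both papers prove a severe necessary condition: a treatment that influences selection may have no back-door path to the outcome that is open given $S$. A single *measured* confounder violates it.

**Many Treatments.** This obstruction concerns one effect at a time, and each counterexample is built against a particular treatment. A real dataset has one selection mechanism and is used to study many treatments. We ask how much ambiguity one mechanism can create in total. Table 1 gives the answer.

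**Table 1.** Optimal worst-case total error for $n$ treatments when a fraction $p$ of the population is selected. The rates assume overlap and that no treatment lies in the c-component of $S$. Here $\kappa$ bounds the number of treatments in one c-component.

| The c-component of each treatment contains | Identification in the full population | Total error from sub-population data |
|---|---|---|
| none of its proper descendants | adjustment | $\Theta(\min\{n,(n/p)^{2/3}\})$ |
| none of its children | generalized front-door formula | $\Theta(\min\{n,\kappa\log(1/p)\})$ |

**Related Work.** The s-Recoverability problem targets the effect in the whole population [BT15, CTB19]. Chen and Mooij [CM26] give a complete identification algorithm under selection for partial ancestral graphs. Qiu et al. [QKH+26] obtain identification by restricting the family of distributions. Bounds for individual queries under selection appear in [SV19, ZAC+22]. These works do not bound the total ambiguity of many effects. Wang and Blei [WB19] use multiple causes for a different purpose, namely to address treatment–outcome confounding through a factor model.

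Conditioning on an event of probability $p$ costs at most $\log(1/p)$ in relative entropy, and the chain rule spreads this cost over the coordinates. This idea is classical [Raz98]. Its closest use in causal inference is by D'Amour et al. [DDF+21], who bound covariate imbalance under strict overlap. Our logarithmic bounds rest on it, but it gives nothing when latent variables tie many treatments together. For that case we use an identity related to the area theorems of coding theory [MMRU09]. Our lower bounds borrow from random coding near capacity [PPV10], Ebert's hat puzzle [Ebe98], and the sparse vector technique [DR14].

**Example 1.** A biobank records exposures $X_1,\dots,X_n$, covariates $Z_i$ and outcomes $Y_i$, with edges $Z_i\to X_i\to Y_i$ and $Z_i\to Y_i$. The exposures share a latent lifestyle variable of arbitrary dimension. Participation depends on all recorded variables. Because of the path $X_i\leftarrow Z_i\to Y_i$, none of the effects $P_{x_i}(Y_i\mid S=1)$ is s-ID. Yet, under overlap and at any fixed participation rate, our algorithm recovers these effects with an average error that tends to zero as $n$ grows.

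Our contributions are the following.

- We give an algorithm that attains both rates in Table 1 without knowing $p$ or the parents of $S$ (Theorem 5.1).
- We prove matching lower bounds (Theorem 5.2). They separate adjustment from front-door identification in their robustness to selection.
- For treatments in small c-components, we approximate every effect that is identifiable from full-population data, outside a small set of exceptional variables (Theorem 6.1).

**Organization.** Sections 2 and 3 fix notation and recall known results. Section 4 introduces our assumptions, and Section 5 states the main theorems. Section 6 gives the reduction to conditional identification. The appendix contains further examples and all proofs.

## 2 Preliminaries

Capital letters denote variables, lowercase letters their values, and bold letters sets. Observed variables have finite domains. Latent variables are unrestricted.

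**Graph Definitions.** Let $\mathcal G^s$ be an acyclic directed mixed graph over $\mathbf V\cup\{S\}$ in which $S$ has no children. Let $\mathcal G$ be its subgraph on $\mathbf V$. A *c-component* is a connected component of the bidirected part of a graph. For a c-component $\mathbf B$, we write $\mathbf B^+=\mathbf B\cup\mathrm{Pa}(\mathbf B)$.

**SCM.** After private noise is integrated out, a structural causal model consists of independent latent variables $\mathbf U$ and conditional distributions $\pi_V(v\mid \mathrm{pa}_V,\mathbf u)$. Two variables share a latent argument only if a bidirected edge joins them. For $\mathbf H\subseteq\mathbf V\cup\{S\}$, put
$$Q[\mathbf H]=\mathbb E_{\mathbf U}\prod_{V\in\mathbf H}\pi_V(v\mid\mathrm{pa}_V,\mathbf U).$$
This is the distribution of $\mathbf H$ when all other variables are set by intervention. Independence of the latent variables gives
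$$Q[\mathbf H]=\prod_{\mathbf B}Q[\mathbf H\cap\mathbf B],\tag{1}$$
where $\mathbf B$ ranges over the c-components.

**Modeling a Sub-Population.** We write $P^s(\mathbf v)=P(\mathbf v\mid S=1)$, and $\mathbb E^s$ for the corresponding expectation. We assume $P^s>0$ and $P(S=1)\ge p$. The target is $P^s_{\mathbf x}(\mathbf Y)=P_{\mathbf x}(\mathbf Y\mid S=1)$. As in [AMKG24], selection takes place after the intervention.

**Problem Setup.** Fix treatments $X_1,\dots,X_n\in\mathbf V$. A *method* maps the graph and $P^s$ to candidate effects $\widehat P_{\mathbf x}(\mathbf Y)$. Let $h^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$ be the squared Hellinger distance, and define
$$\mathrm{err}(\mathbf X,\mathbf Y)=\sum_{\mathbf x}P^s(\mathbf x)\,h^2\big(P^s_{\mathbf x}(\mathbf Y),\widehat P_{\mathbf x}(\mathbf Y)\big),\qquad 
\mathcal L=\sum_{i=1}^n\mathrm{err}(X_i,\mathbf V\setminus\{X_i\}).$$
We call $\mathcal L$ the *total error*. It is always at most $2n$. The distance $h$ dominates total variation and decreases under marginalization, so $\mathcal L$ controls all outcomes at once.

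## 3 ID, c-ID, and s-ID

We use three known results. Fix a topological order of $\mathcal G$. For $V\in\mathbf V$, take the c-component of $V$ in the subgraph on $V$ and its predecessors. Let $\mathbf N_V$ consist of this c-component and its parents, with $V$ removed.

**Theorem 3.1** ([TP02]). *For each c-component $\mathbf B$ of $\mathcal G$, we have $Q[\mathbf B]=\prod_{V\in\mathbf B}P(v\mid\mathbf n_V)$. The effect of a variable $X$ on $\mathbf V\setminus\{X\}$ is identifiable from $P(\mathbf V)$ if and only if the c-component of $X$ contains no child of $X$.*

Call $P^s_{\mathbf x}(\mathbf Y)$ *c-ID* if it is identifiable from the full distribution $P(\mathbf V,S)$. Every s-ID effect is c-ID. Set $\mathbf Y^*=\mathbf Y$ if $\mathbf X$ m-separates $\mathbf Y$ from $S$ after the edges into $\mathbf X$ are removed. Otherwise set $\mathbf Y^*=\mathbf Y\cup\{S\}$. Let $\mathbf D$ be the set of ancestors of $\mathbf Y^*$, including $\mathbf Y^*$, after $\mathbf X$ is deleted from $\mathcal G^s$.

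**Theorem 3.2** ([SP06a, SP06b, HV06, TP03]). *The effect $P^s_{\mathbf x}(\mathbf Y)$ is c-ID if and only if $P_{\mathbf x}(\mathbf Y^*)$ is identifiable in $\mathcal G^s$. In that case, for every c-component $\mathbf B$, the ID algorithm computes $Q[\mathbf B\cap\mathbf D]$ from $Q[\mathbf B]$. It uses products, ratios, and sums over variables of $\mathbf B$, and the number of these operations is bounded in terms of $|\mathbf B|$.*

**Theorem 3.3** ([AMKG24, Theorem 5.1]). *If $X$ is an ancestor of $S$ and $P^s_x(\mathbf Y)$ is s-ID, then $S$ m-separates $X$ from $\mathbf Y$ after the edges out of $X$ are removed.*

## 4 Adjustability, Overlap, and Weights

**Definition 4.1.** A treatment $X$ is *admissible* if its c-component in $\mathcal G^s$ contains neither $S$ nor a child of $X$. It is *adjustable* if this c-component contains neither $S$ nor a proper descendant of $X$.

By Theorem 3.1, the condition on children is needed even without selection. The treatment in the front-door graph is admissible but not adjustable. If $X\in\mathbf B$ is adjustable, its effect can be computed from $P(\mathbf V,S)$ by adjusting for $\mathbf B^+\setminus\{X\}$.

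Both definitions allow every observed variable to be a parent of $S$. They also allow $S$ to be confounded with any variable outside the treatments' c-components.

**Definition 4.2** (Overlap). A model has *$\eta$-overlap* if every treatment $X_i$, with c-component $\mathbf B$, satisfies
$$\pi_{X_i}(x_i\mid\mathrm{pa}_{X_i},\mathbf u)\ge\eta
\qquad\text{and}\qquad 
P^s(x_i\mid \mathbf b^+\setminus x_i)\ge\eta$$
for all values of the arguments.

The first inequality says that each treatment has some randomness of its own. The second is the usual overlap condition for adjustment, imposed on the available data. Appendix A shows that neither can be dropped.

Our algorithms reweight the sub-population. For a positive function $w(\mathbf v)$, let
$$R_w(\mathbf y\mid\mathbf x)=\frac{\mathbb E^s[w\,\mathbf 1\{\mathbf X=\mathbf x,\mathbf Y=\mathbf y\}]}{\mathbb E^s[w\,\mathbf 1\{\mathbf X=\mathbf x\}]}.$$

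**Lemma 4.3.**

1. *If the c-component of $S$ is disjoint from $\mathbf X$, then $P^s_{\mathbf x}(\mathbf y)=R_w(\mathbf y\mid\mathbf x)$, where $w=\prod_{\mathbf B:\mathbf B\cap\mathbf X\neq\emptyset}Q[\mathbf B\setminus\mathbf X]/Q[\mathbf B]\ge1$.*
2. *For any $w\ge1$ and $\widehat w>0$,*
$$\sum_{\mathbf x}P^s(\mathbf x)\,h^2\big(R_w(\cdot\mid\mathbf x),R_{\widehat w}(\cdot\mid\mathbf x)\big)\le4\,\mathbb E^s\big(\sqrt w-\sqrt{\widehat w}\big)^2.$$

For admissible treatments, $Q[\mathbf B\setminus\mathbf X]=\sum_{\mathbf X\cap\mathbf B}Q[\mathbf B]$. For a single treatment, $w$ is then the weight used in [BNS22]. The difficulty is that $Q[\mathbf B]$ describes the full population, which we do not observe.

## 5 Main Results

For each c-component $\mathbf B$ of $\mathcal G$, consider the products $\prod_{V\in\mathbf B}\pi_V(v\mid\mathrm{pa}_V)$ of conditional distributions in which $\pi_V\ge\eta$ whenever $V$ is a treatment. Let $\mathcal K_{\mathbf B}$ be their convex hull. This is a polytope, and under overlap it contains $Q[\mathbf B]$.

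**Algorithm for Approximate s-ID.** Among the populations built from these polytopes, we choose one in which the observed sub-population is as large as possible. A preference for weak selection also appears, as a regularizer, in [QKH+26].

> **Algorithm 1.** Input: $\mathcal G$, the treatments, $\eta$, and $P^s$.
>
> 1. Choose $\widehat Q_{\mathbf B}\in\mathcal K_{\mathbf B}$ and $t$ to maximize $t$, subject to
> $$\textstyle\sum_{\mathbf B}\log\widehat Q_{\mathbf B}(\mathbf v)\ge t+\log P^s(\mathbf v)\quad\text{for all }\mathbf v.$$
> 2. For a set $\mathbf X$ of treatments, put $\widehat w=\prod_{\mathbf B}\big(\sum_{\mathbf X\cap\mathbf B}\widehat Q_{\mathbf B}\big)/\widehat Q_{\mathbf B}$.
> 3. Return $\widehat P_{\mathbf x}(\mathbf y)=R_{\widehat w}(\mathbf y\mid\mathbf x)$.

Step 1 is a finite convex program, solved once for all queries.

**Theorem 5.1.** *Suppose that the treatments are admissible and the model has $\eta$-overlap. There are numbers $e_1,\dots,e_n\ge0$ such that, for every set $\mathbf X$ of $r$ treatments and every $\mathbf Y\subseteq\mathbf V\setminus\mathbf X$, Algorithm 1 satisfies*
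$$\mathrm{err}(\mathbf X,\mathbf Y)\le r\eta^{-3r}\sum_{X_i\in\mathbf X}e_i.\tag{2}$$
*With a constant $C$ depending only on $\eta$, the following hold.*

1. *If the treatments are adjustable, then $\sum_ie_i\le C(n/p)^{2/3}$.*
2. *If each c-component contains at most $\kappa$ treatments, then $\sum_ie_i\le C\kappa\log(1/p)$.*

Thus all but $O((n/p)^{2/3}/\varepsilon^2)$ adjustable treatments have every one of their effects recovered within $\varepsilon$ in total variation. The exceptional treatments depend on the unknown model, but not on the outcome. This matters in settings like Example 1, where each treatment may have a large effect on an outcome of its own.

**Theorem 5.2.** *There are absolute constants $c,n_0>0$ with the following property. Let $\eta\le1/649$. In each case below there are a graph with $n$ binary treatments and two models with $\eta$-overlap that share $P^s$ and $P(S=1)\ge p$. Every method incurs the stated error in one of the two models.*

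1. *For $n\ge n_0$ and $p\le1/8$, the treatments are adjustable and*
$$\mathcal L\ge c\min\{n,(n/p)^{2/3}\}.$$
2. *For $1\le\kappa\le n$ and $p\le1/2$, the treatments are admissible, each c-component contains at most $\kappa$ of them, and*
$$\mathcal L\ge c\min\{n,\kappa\log(1/p)\}.$$

Together the two theorems establish Table 1. For adjustable treatments, the optimal average error $\mathcal L/n$ tends to zero exactly when $p\sqrt n\to\infty$. Taking $\kappa=n$ and $p=1/2$ in the second case shows that identifiability in the full population does not suffice for a vanishing average error.

**Remark 5.3.** The lower bound explains the exponent. A c-component with $m$ adjustable treatments can make all $m$ weights ambiguous on a fraction of order $m^{-1/2}$ of the population. About $p\sqrt m$ such components, acting on disjoint groups of individuals, fill a sub-population of size $p$. This uses $n\approx pm^{3/2}$ treatments and gives total error $m\approx(n/p)^{2/3}$.

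## 6 Reduction from Approximate s-ID to c-ID

When the treatments lie in small c-components, we can handle every c-ID effect, including those that need the full recursion of the ID algorithm. No optimization is required. Let $\mathbf F$ be the union of the c-components of $\mathcal G^s$ that meet $\mathbf X$.

> **Algorithm 2.** Input: $\mathbf X$, $\mathbf Y$, $\mathcal G^s$ and $P^s$, with $S\notin\mathbf F$.
>
> 1. If the effect is not c-ID, return FAIL.
> 2. For each c-component $\mathbf B\subseteq\mathbf F$, put $\widehat Q_{\mathbf B}=\prod_{V\in\mathbf B}P^s(v\mid\mathbf n_V)$. Apply the formula of Theorem 3.2 to it, obtaining $\widehat Q_{\mathbf B\cap\mathbf D}$.
> 3. Return $R_{\widehat w}(\mathbf y\mid\mathbf x)$, where $\widehat w=\prod_{\mathbf B\subseteq\mathbf F}\widehat Q_{\mathbf B\cap\mathbf D}/\widehat Q_{\mathbf B}$.

Call a query *$(k,\eta)$-local* if $S\notin\mathbf F$, $|\mathbf F|\le k$, and both $Q[\mathbf F]$ and $P^s(\mathbf F\mid\mathrm{Pa}(\mathbf F)\setminus\mathbf F)$ are everywhere at least $\eta$. Nothing is assumed about the rest of the graph.

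**Theorem 6.1.** *For every model there are numbers $\epsilon_V\ge0$ with $\sum_{V\in\mathbf V}\epsilon_V\le\log(1/p)$ such that, for every $(k,\eta)$-local c-ID query, Algorithm 2 satisfies*
$$\mathrm{err}(\mathbf X,\mathbf Y)\le C(k,\eta)\sum_{V\in\mathbf F}\epsilon_V.$$

Consequently, there is a set of $O_{k,\eta}(\log(1/p)/\varepsilon^2)$ variables such that every such query whose $\mathbf F$ avoids this set has error at most $\varepsilon^2$. Algorithm 2 returns FAIL only when data from the full population would not identify the effect either.

## 7 Conclusion

An unknown selection mechanism can make every effect in a study fail to be s-ID, while the total ambiguity it creates remains sublinear. We determined the optimal order of this ambiguity for adjustable and for admissible treatments, and reduced the local case to classical identification.

Our results take $P^s$ as known, and Algorithm 1 can have exponential size. Efficient finite-sample versions remain open, as does the optimal rate in total variation. We do not address the completeness conjecture of [AMKG24], which concerns exact identification of a single effect.

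# Appendix

Appendix A shows that the overlap conditions and the choice of target matter. Appendix B develops the tools for the lower bounds. Appendix C proves the results of Sections 4–6.

## A Additional Examples

Each example specifies two populations $P_1,P_2$ and a function $0<O\le\min(P_1,P_2)$. Selecting $\mathbf v$ with probability $O(\mathbf v)/P_j(\mathbf v)$ gives two models with the same $P(\mathbf v,S=1)=O(\mathbf v)$. We write $w_i^{(j)}$ for the weight of $X_i$ in population $j$. In these examples all variables are binary, $P_2$ is uniform, and $P(S=1)\ge1/2$.

**Example 2** (The first overlap condition). Let $n\ge2$ treatments be deterministic functions of a shared latent variable. Let $P_1(\mathbf x)=2^{-n}(1+\frac12(-1)^{\sum x_i})$ and $O=P_2/2$. Then $w_i^{(2)}=2$, whereas flipping any other treatment switches $w_i^{(1)}$ between $4/3$ and $4$. Lemma B.1 gives $\mathcal L=\Omega(n)$.

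**Example 3** (The second overlap condition). Let $U_i$ be independent latent fair bits, and let $X_i$ be $U_i$ flipped with probability $1/4$. In population 1, a variable $W_i$ equals one with probability $5/8$ if $U_i=\bigoplus_{j\ne i}X_j$, and with probability $1/8$ otherwise. The treatments are adjustable.

We have $P_1(W_i=1\mid\mathbf x)=1/2$ for even $\mathbf x$ and $1/4$ for odd $\mathbf x$. Take $O=P_2$ on even $\mathbf x$ and $O=2^{-n}P_2$ on odd $\mathbf x$. On even $\mathbf x$, flipping $W_i$ switches $w_i^{(1)}$ between $3/2$ and $5/2$. Again $\mathcal L=\Omega(n)$.

**Example 4** (s-Recoverability). Let the treatments be independent fair bits. In population 1, let $Y$ equal their parity with probability $3/4$. Take $O=P_2/2$. For every $i$, the whole-population effects $P_{x_i}(\mathbf V\setminus\{X_i\})$ of the two models are at total variation distance $1/4$. Hence Theorem 5.1 fails for the target of s-Recoverability, even without latent variables.

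## B Technical Preliminaries

**Lemma B.1.** *Construct two models from $P_1,P_2,O$ as in Appendix A. Suppose that for each $i$ in a set $\mathcal I$ there are a binary variable $W\neq X_i$ and an event $A_i$ such that:*

- *$O$, $w_i^{(2)}$ and $A_i$ do not depend on $W$;*
- *$w_i^{(1)}\le4$ everywhere, and on $A_i$, flipping $W$ changes $w_i^{(1)}$ by at least $c_0$.*

*Then every method has $\mathcal L\ge2^{-10}c_0^2\sum_{i\in \mathcal I}P^s(A_i)$ in one of the two models.*

*Proof.* Fix $i$ and a value $x$ of $X_i$. By Lemma 4.3, the effect in model $j$ is the distribution $\mu_j\propto P^sw_i^{(j)}$ on $\{X_i=x\}$. The normalizing constant of $\mu_1$ is at most $4P^s(x)$.

Let $\mathbf v,\mathbf v'\in A_i\cap\{X_i=x\}$ differ only in $W$. Since $\mu_2(\mathbf v)=\mu_2(\mathbf v')$, this pair contributes to $h^2(\mu_1,\mu_2)$ at least
$$\tfrac12\Big(\sqrt{\mu_1(\mathbf v)}-\sqrt{\mu_1(\mathbf v')}\Big)^2\ge\frac{c_0^2P^s(\mathbf v)}{128\,P^s(x)}.$$
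Summing over pairs gives $\sum_xP^s(x)h^2(\mu_1,\mu_2)\ge c_0^2P^s(A_i)/256$.

A method returns the same answer $\widehat\mu$ in both models, and $h^2(\mu_1,\mu_2)\le2h^2(\mu_1,\widehat\mu)+2h^2(\mu_2,\widehat\mu)$. Summing over $i$ completes the proof. ∎

**A random-code experiment.** Let $m$ be a large multiple of 4, and let $d$ be an integer with $m/4\le d\le m/4+\sqrt m+1$. Let $N_d$ be the power of 3 for which
$$\gamma=2^{-m}3^{m-d}/N_d\in[18,54).$$
Then $\gamma$ does not depend on $d$, and $N_{d+1}=N_d/3$. Since $3^{3/4}>2$, each $N_d$ is a positive integer for large $m$.

The *experiment at radius $d$* draws a list $Z$ of $N_d$ independent uniform words in $\{0,1\}^m$, a uniform index $I$, and a fair bit $J$. If $J=1$, put $U=Z_I$. If $J=0$, let $U$ be a fresh uniform word. Obtain $\mathbf X$ by flipping each bit of $U$ independently with probability $1/4$.

With $|\cdot|$ denoting Hamming distance, put $L(z,\mathbf x)=\gamma\sum_j3^{\,d-|\mathbf x-z_j|}$. Then
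$$P(\mathbf x\mid z)=2^{-m}\,\frac{1+L}{2},\qquad \phi:=P(J=1\mid z,\mathbf x)=\frac L{1+L}.$$
Let $\delta=\min_j|\mathbf x-z_j|$ and $\psi(z,\mathbf x)=\frac12\,6^{-|\delta-d|}$. Flipping a bit of $\mathbf x$ changes $1+L$ by a factor of at most 3, and $\psi$ by a factor of at most 6.

Call $(z,\mathbf x)$ *critical* if one entry of $z$ is at distance exactly $d$ from $\mathbf x$ and the other entries together contribute at most 2 to $L$. Put $\beta_d=\Pr(\mathrm{Bin}(m,1/4)=d)$. The largest of these probabilities is $\beta=\beta_{m/4}=\Theta(m^{-1/2})$.

**Lemma B.2.** *In the experiment at radius $d$, the following hold.*

1. *With probability at least $\beta_d/4$, we have $J=1$, $|\mathbf X-U|=d$, and $(Z,\mathbf X)$ critical.*
2. *$\mathbb E\psi\le3\beta$, and $\psi=1/2$ at every critical pair.*
3. *Let $W$ be $J$ flipped with probability $1/4$, and let $\mathbf x'$ be $\mathbf x$ with any one bit flipped. At a critical pair, the two values of $P(\mathbf x',W=b\mid z)/P(\mathbf x,W=b\mid z)$, for $b=0,1$, differ by at least an absolute constant $c_0>0$.*

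*Proof.* (1) The first two conditions have probability $\beta_d/2$. Given $J=1$, $I$, $U$ and $\mathbf X$, the other entries are uniform. Each contributes $1/N_d$ to $L$ in expectation. By Markov's inequality, their total is at most 2 with probability at least $1/2$.

(2) Every entry is independent of $\mathbf X$, except $Z_I$ when $J=1$. Since $m/4\le d\le m/2$, we have $\binom m{d+t}\le3^{|t|}\binom md$ for all integers $t$. Also $N_d2^{-m}\binom md=\beta_d/\gamma$. A union bound gives
$$\Pr(\delta=d+t)\le\beta+N_d2^{-m}\binom m{d+t}\le2\beta\,3^{|t|}.$$
Hence $\mathbb E\psi\le\beta\sum_{t\in\mathbb Z}2^{-|t|}=3\beta$. At a critical pair, every other entry contributes less than $\gamma$ and so is farther than $d$. Thus $\delta=d$.

(3) At a critical pair, $L\in[\gamma,\gamma+2]$. After the flip, either $L\ge3\gamma$ or $L\le\gamma/3+6\le2\gamma/3$. As $\gamma\in[18,54)$, the value of $\phi$ changes by at least an absolute constant.

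Let $\xi=1/4+\phi/2=P(W=1\mid z,\mathbf x)$, and let $\xi'$ be its value at $\mathbf x'$. The difference in the statement equals
$$\frac{P(\mathbf x'\mid z)}{P(\mathbf x\mid z)}\cdot\frac{|\xi'-\xi|}{\xi(1-\xi)}\ge\frac43|\xi'-\xi|.\qquad∎$$

## C Proofs of Main Results

### Proof of Lemma 4.3

By (1), for $\mathbf v$ consistent with $\mathbf x$,
$$P_{\mathbf x}(\mathbf v\setminus\mathbf x,S=1)=P(\mathbf v,S=1)\,w(\mathbf v).$$
Marginalizing and normalizing gives the first claim. We have $w\ge1$ because deleting factors $\pi_V\le1$ can only increase $Q$.

For the second claim, it suffices to take $\mathbf Y=\mathbf V\setminus\mathbf X$. On $\{\mathbf X=\mathbf x\}$, consider the vectors $a=\sqrt{P^sw}$ and $b=\sqrt{P^s\widehat w}$. In Euclidean norm,
$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|},\qquad\|a\|^2\ge P^s(\mathbf x).$$
Square the first inequality, multiply by $P^s(\mathbf x)$, and sum over $\mathbf x$. ∎

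### Proof of Theorem 5.1

Throughout, $C$ depends only on $\eta$ and may change from line to line. Write $Q_{\mathbf B}=Q[\mathbf B]$, and let $m_{\mathbf B}$ be the number of treatments in $\mathbf B$. A c-component of $\mathcal G^s$ that contains a treatment does not contain $S$, so it is also a c-component of $\mathcal G$.

The true kernels are feasible in Algorithm 1 with $t=\log p$, and an optimum exists by compactness. Therefore
$$pP^s\le\prod_{\mathbf B}Q_{\mathbf B}\qquad\text{and}\qquad pP^s\le\prod_{\mathbf B}\widehat Q_{\mathbf B}.\tag{3}$$
In particular, all these kernels are positive.

Let $\mathbf v^{i,a}$ be $\mathbf v$ with $x_i$ replaced by $a$. For $X_i\in\mathbf B$, define
$$\lambda_{\mathbf B}=\log\frac{Q_{\mathbf B}}{\widehat Q_{\mathbf B}},\qquad
\Gamma_i(\mathbf v)=\sum_a\big(\lambda_{\mathbf B}(\mathbf v^{i,a})-\lambda_{\mathbf B}(\mathbf v)\big)^2,\qquad 
e_i=\mathbb E^s\Gamma_i.$$
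Put $\Gamma_{\mathbf B}=\sum_{X_i\in\mathbf B}\Gamma_i$. These functions depend only on $\mathbf B^+$.

Call a positive function of $\mathbf B^+$ *tame* if changing one treatment of $\mathbf B$ changes it by a factor of at most $C$. A treatment has no child in its c-component, so it occurs in only one factor of each product defining $\mathcal K_{\mathbf B}$. Hence $Q_{\mathbf B}$ and $\widehat Q_{\mathbf B}$ are tame, with factor $1/\eta$. By the second overlap condition, so is $P^s(\mathbf b^+)$. The number $\nu_i$ of values of $X_i$ is at most $1/\eta$.

**Step 1: proof of (2).** Both $w$ and $\widehat w$ lie in $[1,\eta^{-r}]$. Lemma 4.3 therefore gives
$$\mathrm{err}(\mathbf X,\mathbf Y)\le\eta^{-r}\,\mathbb E^s(\log w-\log\widehat w)^2.$$
The factor of $w$ belonging to $\mathbf B$ is $\sum_{\mathbf v'}Q_{\mathbf B}(\mathbf v')/Q_{\mathbf B}(\mathbf v)$, where $\mathbf v'$ ranges over configurations that agree with $\mathbf v$ outside $\mathbf X\cap\mathbf B$. Its logarithm differs from that of the corresponding factor of $\widehat w$ by at most $\max_{\mathbf v'}|\lambda_{\mathbf B}(\mathbf v')-\lambda_{\mathbf B}(\mathbf v)|$.

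Changing one coordinate at a time and applying Cauchy–Schwarz yields
$$(\log w-\log\widehat w)^2\le r\sum_{\mathbf B}\sum_{X_i\in\mathbf X\cap\mathbf B}\sum_{\mathbf v'}\Gamma_i(\mathbf v').$$
There are at most $\eta^{-r}$ choices of $\mathbf v'$, and their marginal probabilities on $\mathbf B^+$ agree within a factor $\eta^{-r}$. Each innermost sum thus has expectation at most $\eta^{-2r}e_i$. This proves (2).

**Step 2: a hybrid population.** Define
$$\bar P=\prod_{\mathbf B}\frac{Q_{\mathbf B}+\widehat Q_{\mathbf B}}2,\qquad
\theta_{\mathbf B}=\frac{Q_{\mathbf B}-\widehat Q_{\mathbf B}}{Q_{\mathbf B}+\widehat Q_{\mathbf B}},\qquad
\alpha_{\mathbf B}=\sqrt{1-\theta_{\mathbf B}^2},\qquad f=\frac{pP^s}{\bar P}.$$
A product with one kernel from each $\mathcal K_{\mathbf B}$ is a mixture of Bayesian networks. So $\bar P$ is a probability distribution, and we write $\bar{\mathbb E}$ for its expectation. The geometric mean of the inequalities in (3) gives the first of the relations
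$$f\le\prod_{\mathbf B}\alpha_{\mathbf B},\qquad\bar{\mathbb E}f=p.\tag{4}$$

We claim that
$$\big(\lambda_{\mathbf B}(\mathbf v^{i,a})-\lambda_{\mathbf B}(\mathbf v)\big)^2\le C\big(\theta_{\mathbf B}(\mathbf v^{i,a})^2+\theta_{\mathbf B}(\mathbf v)^2\big).$$
Since $\theta_{\mathbf B}=\tanh(\lambda_{\mathbf B}/2)$, this holds if both values of $|\lambda_{\mathbf B}|$ are at most 1. Otherwise the sum on the right is at least $\tanh^2(1/2)$, while the left side is at most $4\log^2(1/\eta)$.

Summing the claim over $i$ and $a$ shows that every tame function $\omega$ satisfies
$$\sum_{\mathbf b^+}\omega\,\Gamma_{\mathbf B}\le Cm_{\mathbf B}\sum_{\mathbf b^+}\omega\,\theta_{\mathbf B}^2.\tag{5}$$
Since $\theta_{\mathbf B}^2\le-2\log\alpha_{\mathbf B}$, relation (4) gives
$$\sum_{\mathbf B}\mathbb E^s\theta_{\mathbf B}^2\le-2\,\mathbb E^s\log f=2\log(1/p)-2\,\mathrm{KL}(P^s\|\bar P)\le2\log(1/p).$$
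Taking $\omega=P^s(\mathbf b^+)$ in (5) proves part 2 of the theorem.

**Step 3: a square-root bound for one c-component.** From now on, the treatments are adjustable. Fix $\mathbf B$ and put
$$\rho(\mathbf b^+)=\sum_{\mathbf V\setminus\mathbf B^+}\ \prod_{\mathbf B'\ne\mathbf B}\frac{Q_{\mathbf B'}+\widehat Q_{\mathbf B'}}2.$$
For every $q\in\mathcal K_{\mathbf B}$, the function $\rho q$ is a probability distribution on $\mathbf B^+$.

Moreover, *$\rho$ does not depend on the treatments in $\mathbf B$.* To see this, expand the product into a mixture of products of conditional distributions. Sum out the non-ancestors of $\mathbf B$ in reverse topological order. The remaining factors belong to ancestors of $\mathbf B$ outside $\mathbf B$. None of these has a treatment of $\mathbf B$ as a parent, since that treatment would then have a proper descendant in $\mathbf B$.

Let $\mu_{\mathbf B}=\rho\,(Q_{\mathbf B}\widehat Q_{\mathbf B})^{1/2}=\alpha_{\mathbf B}\bar P(\mathbf b^+)$. This function is tame. We show that
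$$\sum_{\mathbf b^+}\mu_{\mathbf B}\Gamma_{\mathbf B}\le C\sqrt{m_{\mathbf B}}.\tag{6}$$

Drop the subscript $\mathbf B$, and let $i$ range over the treatments of $\mathbf B$. Set
$$r_{i,a}=\frac{Q(\mathbf v^{i,a})}{Q(\mathbf v)},\qquad\sigma=\sum_i\Big(\sum_ar_{i,a}-\nu_i\Big).$$
Define $\widehat r_{i,a}$ and $\widehat\sigma$ in the same way from $\widehat Q$. All these ratios are at least $\eta$, so
$$\Gamma\le\frac4\eta\sum_{i,a}\Big(\sqrt{r_{i,a}}-\sqrt{\widehat r_{i,a}}\Big)^2.$$
Because $\rho$ does not depend on $x_i$, we have $\mu(\mathbf v)\sqrt{r_{i,a}\widehat r_{i,a}}=\mu(\mathbf v^{i,a})$. Summing this over $a$ and $\mathbf b^+$ gives $\nu_i\sum\mu$. Expanding the squares therefore gives the identity
$$\sum_{\mathbf b^+}\mu\sum_{i,a}\Big(\sqrt{r_{i,a}}-\sqrt{\widehat r_{i,a}}\Big)^2=\sum_{\mathbf b^+}\mu\,(\sigma+\widehat\sigma).$$

By Cauchy–Schwarz and $\sum\rho\widehat Q=1$, we have $\sum\mu\sigma\le(\sum\rho Q\sigma^2)^{1/2}$. Write $Q=\sum_jt_jq_j$ as a convex combination of the products defining $\mathcal K_{\mathbf B}$. Let $\pi_{j,i}$ be the factor of $X_i$ in $q_j$. Then $\sum_aq_j(\mathbf v^{i,a})=q_j(\mathbf v)/\pi_{j,i}$, so
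$$Q\sigma=\sum_jt_jq_j\sigma_j,\qquad\sigma_j=\sum_i\Big(\frac1{\pi_{j,i}(x_i\mid\mathrm{pa}_{X_i})}-\nu_i\Big).$$
Jensen's inequality gives $Q\sigma^2\le\sum_jt_jq_j\sigma_j^2$.

Under $\rho q_j$, condition on all coordinates other than the treatments of $\mathbf B$. These treatments are then independent, with laws $\pi_{j,i}$. Each summand of $\sigma_j$ has mean zero and variance at most $\nu_i/\eta\le\eta^{-2}$. Hence $\sum\rho Q\sigma^2\le m_{\mathbf B}/\eta^2$. The same argument applies to $\widehat\sigma$, and (6) follows.

**Step 4: summing over the c-components.** Define
$$g_{\mathbf B}=\frac{pP^s(\mathbf b^+)}{\mu_{\mathbf B}}=\bar{\mathbb E}\Big[\frac f{\alpha_{\mathbf B}}\,\Big|\,\mathbf B^+\Big],\qquad 
c_{\mathbf B}=\sum_{\mathbf b^+}\mu_{\mathbf B}\,g_{\mathbf B}^3\,\theta_{\mathbf B}^2.$$
The function $\mu_{\mathbf B}g_{\mathbf B}^3$ is tame, with factor $\eta^{-5}$. Hölder's inequality, (6) and (5) give
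$$p\,\mathbb E^s\Gamma_{\mathbf B}=\sum\mu_{\mathbf B}g_{\mathbf B}\Gamma_{\mathbf B}
\le\Big(\sum\mu_{\mathbf B}\Gamma_{\mathbf B}\Big)^{2/3}\Big(\sum\mu_{\mathbf B}g_{\mathbf B}^3\Gamma_{\mathbf B}\Big)^{1/3}
\le Cm_{\mathbf B}^{2/3}c_{\mathbf B}^{1/3}.$$
By conditional Jensen and (4),
$$c_{\mathbf B}\le\bar{\mathbb E}\big[\theta_{\mathbf B}^2\,f\,(f/\alpha_{\mathbf B})^2\big]
\le\bar{\mathbb E}\Big[f\,\theta_{\mathbf B}^2\prod_{\mathbf B'\ne\mathbf B}(1-\theta_{\mathbf B'}^2)\Big].$$
The sum $\sum_{\mathbf B}\theta_{\mathbf B}^2\prod_{\mathbf B'\ne\mathbf B}(1-\theta_{\mathbf B'}^2)$ is at most 1. Indeed, it is the probability that exactly one of a family of independent events, with probabilities $\theta_{\mathbf B}^2$, occurs. Thus $\sum_{\mathbf B}c_{\mathbf B}\le\bar{\mathbb E}f=p$.

A second use of Hölder's inequality gives
$$\sum_ie_i\le\frac Cp\Big(\sum_{\mathbf B}m_{\mathbf B}\Big)^{2/3}\Big(\sum_{\mathbf B}c_{\mathbf B}\Big)^{1/3}\le C(n/p)^{2/3}.\qquad∎$$

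### Proof of Theorem 5.2

We specify $P_1,P_2,O$ as in Appendix A. All observed variables are parents of $S$, and $S$ has no bidirected edges. A construction with fewer than $n$ treatments is padded with independent fair bits that selection ignores.

In each random-code experiment, $Z$ is observed and the bits of $\mathbf X$ are the treatments. The index $I$, the bit $J$ and the fresh word form one latent variable. The first overlap condition then holds with constant $1/4$.

**Part 1.** Run $K$ independent experiments at radius $m/4$, indexed by $b$. For each block, draw an observed bit $M_b$ that equals one with probability $\psi(Z_b,\mathbf X_b)$. Call block $b$ *active* if $M_{b'}=0$ for all $b'\ne b$.

Add an observed bit $W_b$ to each block. In population 1, if $b$ is active, $W_b$ is $J_b$ flipped with probability $1/4$. Otherwise, and always in population 2, $W_b$ is an independent fair bit. Both populations are positive.

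The c-components containing treatments are $\mathbf B_b=\mathbf X_b\cup\{W_b\}$. The proper descendants of a treatment in block $b$ are $M_b$, the bits $W_{b'}$ with $b'\neq b$, and $S$. So every treatment is adjustable.

*Selection.* Let $A$ be the event that exactly one $M_b$ equals one. On $A$, only that block is active, so $P_1>P_2/2$. For sufficiently small $\epsilon>0$, we may therefore take
$$O=\big(\tfrac12\mathbf 1_A+\epsilon\big)P_2.$$
By Lemma B.2, $\bar\psi=\mathbb E\psi$ lies in $[\beta/8,3\beta]$. Choose $K=\lceil4p/\bar\psi\rceil$. Then $(K-1)\bar\psi<4p\le1/2$, and
$$\sum O\ge\tfrac12K\bar\psi(1-\bar\psi)^{K-1}\ge p.$$

*Overlap.* The set $\mathbf B_b^+$ consists of $\mathbf X_b$, $W_b$, $Z_b$, and the bits $M_{b'}$ with $b'\ne b$. The probability $P_2(A\mid\mathbf B_b^+)$ equals $\psi$, $1-\psi$ or $0$, according to the values of these last bits. Flipping one treatment of block $b$ thus changes the marginal of $O$ on $\mathbf B_b^+$ by a factor of at most $3\cdot6$. The second overlap condition holds with constant $1/19$.

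*Ambiguity.* Let $A_b$ be the event that $A$ holds, $M_b=1$, and $(Z_b,\mathbf X_b)$ is critical. By Lemma B.2,
$$P_2(A_b\mid A)\ge\frac1K\cdot\frac{\beta/8}{3\beta}=\frac1{24K}.$$
So $P^s(A_b)\ge1/(25K)$ for small $\epsilon$.

For a treatment in block $b$, the weight in population 1 is at most 4. On $A_b$ it equals one plus the ratio in Lemma B.2(3). The weight in population 2, the function $O$ and the event $A_b$ do not depend on $W_b$. Applying Lemma B.1 to all $Km$ treatments gives $\mathcal L\ge cm$.

Finally, $Km\le m+32pm/\beta\le m+C'pm^{3/2}$ for an absolute constant $C'$. This is at most $n$ if $m$ is the largest multiple of 4 below $c'\min\{n,(n/p)^{2/3}\}$, for a small absolute $c'>0$. This $m$ is sufficiently large once $n\ge n_0$.

**Part 2.** We first build one block with $m$ treatments, selection probability $1/2$, and $\mathcal L\ge cm$.

Let $d_0=m/4$ and $d_1=d_0+\lfloor\sqrt m\rfloor$. Run the experiment at radius $d_0$, writing indices in base 3. For $d_0\le d\le d_1+1$, let $Z^d$ be the sublist whose indices agree with $I$ in the first $d-d_0$ digits. Then $(Z^d,J,U,\mathbf X)$ is distributed as in the experiment at radius $d$. Put
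$$\psi_d=\psi(Z^d,\mathbf X),\qquad s_d=\sum_{d'=d_0}^d\psi_{d'},\qquad s_{d_0-1}=0,$$
where $\psi_d$ is computed at radius $d$.

Perform rounds $d=d_0,\dots,d_1$. In round $d$, an observed bit $M_d$ declares a stop with probability $\psi_d/(1+s_d)$. If it does not, an observed variable $H_d$ reveals the next digit of $I$. Once a stop is declared, all remaining $M$ and $H$ variables are independent and uniform. Let $\tau$ be the stopping round, with $\tau=d_1+1$ if there is none. Finally, $W$ is $J$ flipped with probability $1/4$ in population 1, and an independent fair bit in population 2.

Each $M_d$ uses only earlier observed variables and private noise. The treatments therefore lie in the c-component $\mathbf B=\mathbf X\cup\{H_d\}_d\cup\{W\}$. Their children are the $M_d$ and $S$, so they are admissible.

Given the revealed digits, $I$ is uniform over the indices of $Z^\tau$. Up to a common factor that depends on neither $\mathbf x$ nor $W$, the kernel $Q[\mathbf B]$ is thus $P(\mathbf x,W\mid z^\tau)$ in population 1 and $\frac12P(\mathbf x\mid z^\tau)$ in population 2. Both probabilities refer to the experiment at radius $\tau$. It follows that $P_1\ge P_2/2>0$, and we take $O=P_2/2$. Then $P^s=P_2$.

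*Overlap.* Given $Z$, $I$ and $\mathbf X$, the survival probabilities telescope. The probability of never stopping is $1/(1+s_{d_1})$, and the probability of stopping in round $d$ is
$$\frac{\psi_d}{(1+s_{d-1})(1+s_d)}.\tag{7}$$
Flipping one treatment therefore changes $P_2(\mathbf v)$ by a factor of at most $3\cdot6^3=648$. The second overlap condition holds with constant $1/649$.

*Ambiguity.* For $d_0\le d\le d_1$, consider the event of Lemma B.2(1) for the list $Z^d$. These events are disjoint, because they specify $|\mathbf X-U|$. By the central limit theorem, their total probability is at least an absolute constant $c_1>0$. Lemma B.2(2) gives $\mathbb Es_{d_1}\le3\beta(\sqrt m+1)\le C_1$.

By Markov's inequality, with probability at least $c_1/2$, one of these events occurs and $s_{d_1}\le2C_1/c_1$. By (7), the process then stops in the corresponding round with conditional probability at least $\frac12(1+2C_1/c_1)^{-2}$.

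Hence the event that $\tau\le d_1$ and $(Z^\tau,\mathbf X)$ is critical has $P^s$-probability at least an absolute constant. This event is determined by observed variables other than $W$. Lemmas B.2(3) and B.1 give $\mathcal L\ge cm$.

*General parameters.* For large $\kappa$, let $m$ be the largest multiple of 4 not exceeding $\kappa$. For bounded $\kappa$, use instead the block $W\to X$, with $m=1$. There $W$ is fair, $X=W$ with probability $3/4$ in population 1, and $X$ is fair in population 2. With $O=P_2/2$, Lemma B.1 applies on the whole sample space.

Now take $\ell=\min\{\lfloor n/m\rfloor,\lfloor\log_2(1/p)\rfloor\}$ independent copies of the block, and multiply their functions $O$. The selection probability is $2^{-\ell}\ge p$. Overlap and the hypotheses of Lemma B.1 are preserved in each copy. Thus
$$\mathcal L\ge cm\ell\ge c'\min\{n,\kappa\log(1/p)\}.\qquad∎$$

### Proof of Theorem 6.1

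Define
$$\epsilon_V=\mathbb E^s\,\mathrm{KL}\big(P^s(V\mid\mathbf N_V)\,\|\,P(V\mid\mathbf N_V)\big).$$
The product $\widetilde P=\prod_VP^s(v\mid\mathbf n_V)$ is a probability distribution. By Theorem 3.1 and $P^s\le P/p$,
$$\sum_V\epsilon_V=\mathrm{KL}(P^s\|P)-\mathrm{KL}(P^s\|\widetilde P)\le\log(1/p).$$

**The exact weight.** Fix a local c-ID query, and let $\mathbf X'=\mathbf F\setminus\mathbf D\supseteq\mathbf X$. After the intervention on $\mathbf X$, no variable of $\mathbf X'\setminus\mathbf X$ is an ancestor of $\mathbf Y^*$. Hence $P_{\mathbf x'}(\mathbf Y^*)=P_{\mathbf x}(\mathbf Y^*)$ for every $\mathbf x'$ extending $\mathbf x$.

If $\mathbf Y^*=\mathbf Y$, then $\mathbf Y$ and $S$ are independent under both interventions, since their separation persists when further variables are fixed. For either choice of $\mathbf Y^*$, we conclude that $P^s_{\mathbf x'}(\mathbf Y)=P^s_{\mathbf x}(\mathbf Y)$.

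Apply Lemma 4.3(1) to $\mathbf X'$. Its weight is
$$w=\prod_{\mathbf B\subseteq\mathbf F}\frac{Q[\mathbf B\cap\mathbf D]}{Q[\mathbf B]}\in[1,1/\eta].$$
The distribution $R_w(\cdot\mid\mathbf x)$ is a mixture of the distributions $R_w(\cdot\mid\mathbf x')$. It therefore equals $P^s_{\mathbf x}(\mathbf Y)$.

**The error in the weight.** For a value $\mathbf z$ of $\mathrm{Pa}(\mathbf F)\setminus\mathbf F$, put
$$\Delta(\mathbf z)=\sum_{V\in\mathbf F}\max_{\mathbf f}\Big|\log\frac{P^s(v\mid\mathbf n_V)}{P(v\mid\mathbf n_V)}\Big|.$$
This is well defined because $\mathbf N_V\subseteq\mathbf F\cup\mathrm{Pa}(\mathbf F)$. Locality implies that both conditional probabilities are at least $\eta$. In particular, $\Delta\le k\log(1/\eta)$.

By Pinsker's inequality, each squared logarithm is at most $\eta^{-2}$ times the conditional relative entropy at $(\mathbf f,\mathbf z)$. Bounding the maximum over $\mathbf f$ by a sum, and using $P^s(\mathbf f\mid\mathbf z)\ge\eta$, we get
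$$\mathbb E^s\Delta^2\le k\eta^{-3}\sum_{V\in\mathbf F}\epsilon_V.$$

For fixed $\mathbf z$, we have $|\log(\widehat Q_{\mathbf B}/Q[\mathbf B])|\le\Delta(\mathbf z)$ at every value of $\mathbf F$. Summation does not increase a uniform bound on the logarithmic error of positive functions. Products and ratios add such bounds. By Theorem 3.2, $|\log(\widehat w/w)|\le C(k)\Delta$.

Since $w$ and $\Delta$ are bounded in terms of $k$ and $\eta$, it follows that $(\sqrt w-\sqrt{\widehat w})^2\le C(k,\eta)\Delta^2$. Lemma 4.3(2) completes the proof. ∎
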